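# Optimal Sublinear and Nearly Optimal Linear Convergence for the Monotone Generalized Linear Complementarity Problem over a Polyhedral Cone

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how fast the monotone generalized linear complementarity problem (GLCP) with maps $Mx+p$ and $Nx+q$ can be solved by matrix–vector products and projections onto the cone, in the worst case over all dimensions. Let $\chi^{-2}I\preceq (M+N)(M+N)^\top\preceq I$ with $1\le\chi\le\infty$ known, and let a solution lie within distance $R$ of the starting point. We give an algorithm without line search whose natural residual after $k$ operations is $O(R\min\{1/\sqrt k,\sqrt\chi/k\})$. For $\chi\ge6$, no randomized algorithm improves this order. Suppose further that the solution is unique and that an error bound with known constant $\kappa$ holds within distance $R$ of it. For square matrices, a second algorithm then halves the error in $O(\kappa\log^2(2\kappa))$ operations, which is optimal up to the logarithmic factor. For rectangular matrices, the optimal cost is of order $\kappa^2$.**

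***Index Terms*—GLCP, projection-type algorithm, convergence rate, error bound, lower complexity bound.**

## I. INTRODUCTION

Let $K\subset\mathbb R^m$ be a polyhedral cone with dual cone $K^*=\{u:\langle u,v\rangle\ge0\ \forall v\in K\}$. Given $f(x)=Mx+p$ and $g(x)=Nx+q$ with $M,N\in\mathbb R^{m\times n}$, the GLCP asks for $x^*\in\mathbb R^n$ with

$$f(x^*)\in K,\qquad g(x^*)\in K^*,\qquad \langle f(x^*),g(x^*)\rangle=0.\tag{1.1}$$

The problem is *monotone* if $\langle Mh,Nh\rangle\ge0$ for all $h$. Throughout, we write

$$U=M+N,\qquad r(x)=f(x)-P_K(f(x)-g(x)),$$

and call $r$ the natural residual. The monotone GLCP includes linear systems, the monotone linear complementarity problem (LCP), and absolute value equations $Ax+b=|Bx+c|$ with $B^\top B\preceq A^\top A$.

Optimization reformulations and Newton-type methods for (1.1) were studied in [2, 3], and global error bounds in [4]. Liu, Tang and Ren [1] sought a projection-type method that needs neither nonsingularity conditions nor backtracking. They gave an $O(1/\sqrt k)$ distance estimate for an associated pseudomonotone variational inequality. Their work raises the question of the best possible rate for (1.1) itself, and of the price of dropping nonsingularity. We answer it under the stronger hypothesis of monotonicity.

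An *operation* is one product of $M$, $N$, $M^\top$ or $N^\top$ with a vector, or one projection onto $K$. An *algorithm* is any measurable, possibly randomized procedure that accesses $M,N,K$ only through operations. It knows $p,q$, the dimensions and the parameters below, and its other computations are unrestricted. After a common scaling of $f$ and $g$ we may assume $\|U\|\le1$. Let $UU^\top\succeq\chi^{-2}I$, where $\chi=\infty$ imposes no rank condition. Let $R$ bound the initial distance to a solution, and let $\kappa$ be a constant in the error bound $\|x-x^*\|\le\kappa\|r(x)\|$.

The closest earlier methods are He's explicit and implicit methods for general variational inequalities [5, 6]; see also [7, 8]. In its simplest form, the explicit method is

$$x^{j+1}=x^j-U^\top r(x^j).\tag{1.2}$$

It reaches residual $O(R/\sqrt k)$ in $k$ operations and halves the error in $O(\kappa^2)$ operations. Halpern acceleration [9, 10, 11] of (1.2) gives $\|U^\top r\|=O(R/k)$, hence $\|r\|=O(\chi R/k)$. This is satisfactory for the LCP, which can be scaled so that $\chi\le2$. For the GLCP, however, $\chi$ can be of the same order as $\kappa$, and restarting this bound again gives $O(\kappa^2)$. The lower bounds inherited from linear systems [12, 13] are only of order $R/k$ and $\kappa$. These are the best bounds known to us. We prove the following.

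1. The residual $O(R\min\{1/\sqrt k,\sqrt\chi/k\})$ is attainable, and for $\chi\ge6$ it is optimal (Theorems 3.1 and 4.1). In particular, without a rank condition the rate $1/\sqrt k$ cannot be improved, unlike for the LCP.
2. For square problems with a unique solution, $O(\kappa\log^2(2\kappa))$ operations halve the error (Theorem 3.2). Up to logarithms, this is the cost for a linear system.
3. For rectangular problems with a unique solution, $\Omega(\kappa^2)$ operations can be necessary (Theorem 4.2).

The lower bounds use dimensions that grow polynomially with $k$.

Our algorithms apply expensive polynomial preconditioners rarely, and only to averaged residuals. Calling different subroutines at different frequencies is the idea of gradient sliding [14]. Doing so while preserving a quadratic energy was suggested to us by the transducers of quantum computing [15]. The lower bounds build on chain constructions [12], hidden Haar matrices [13] and hidden random directions [16].

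Section II collects the reformulation and tools that we use. Section III presents the algorithms and their rates, Section IV proves the lower bounds, and Section V concludes.

We use the Euclidean norm and the induced matrix norm. The unit ball is $\mathbb B$, and $\|z\|_Q^2=\langle z,Qz\rangle$ for symmetric $Q\succeq0$.

## II. EQUIVALENT REFORMULATION AND PRELIMINARIES

We first convert the GLCP into an equation, using the standard description of the projection onto a cone.

**Proposition 2.1** For a closed convex cone $K$, one has $a=P_K(v)$ if and only if $a\in K$, $a-v\in K^*$ and $\langle a,a-v\rangle=0$.

The next result is essentially that of [5, 6].

**Theorem 2.1** For every $x$,

$$f(x)-r(x)\in K,\quad g(x)-r(x)\in K^*,\quad \langle f(x)-r(x),g(x)-r(x)\rangle=0,\tag{2.1}$$

and $x$ solves (1.1) if and only if $r(x)=0$. If the problem is monotone, then

$$\langle r(x)-r(y),U(x-y)\rangle\ge\|r(x)-r(y)\|^2\qquad\forall x,y.\tag{2.2}$$

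**Proof** The first two assertions follow from Proposition 2.1 with $v=f(x)-g(x)$. Let $\Delta$ denote the difference of the values at $x$ and $y$. By (2.1), $\langle\Delta f-\Delta r,\Delta g-\Delta r\rangle\le0$. Hence $\langle\Delta r,\Delta f+\Delta g\rangle\ge\|\Delta r\|^2+\langle\Delta f,\Delta g\rangle\ge\|\Delta r\|^2$. ∎

**Remark 2.1** In [1], (1.1) is replaced by the variational inequality for $M^\top g$ on $f^{-1}(K)$. Without a range condition on $M$, the two problems can differ. For $K=\mathbb R^2_+$, $f(x)=(x,1)$ and $g(x)=(0,x-1)$, every $x\ge0$ solves the variational inequality, but only $x=1$ solves (1.1). We therefore work with $r$.

Next we introduce the preconditioners. For an integer $d\ge1$, the normalized Fejér kernel defines a polynomial $\Phi_d$ of degree $d-1$ by

$$\Phi_d(s^2)=\frac{\sin^2(d\phi)}{d^2s^2},\qquad s=\sin\phi,\quad 0<\phi\le\pi/2.$$

Since $\Phi_d(0)=1$, the function $\psi_d(t)=(1-\Phi_d(t))/t$ is a polynomial. Put $B_d=U^\top\psi_d(UU^\top)$.

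**Proposition 2.2** Let $\|U\|\le1$.

(i) A product with $B_d$ costs at most $4d$ operations, and $0\preceq UB_d\preceq I$.

(ii) If $UU^\top\succeq\chi^{-2}I$ and $d\ge2\chi$, then $UB_d\succeq\frac34I$.

(iii) $\Phi_d(s^2)-\Phi_{2d}(s^2)=\sin^4(d\phi)/(d^2s^2)$.

**Proof** The operation count follows from Horner's rule. The matrix inequalities follow from $UB_d=I-\Phi_d(UU^\top)$ and $0\le\Phi_d(s^2)\le\min\{1,(ds)^{-2}\}$. Part (iii) follows from $\Phi_{2d}(s^2)=\Phi_d(s^2)\cos^2(d\phi)$. ∎

We also use Lieder's bound for the Halpern iteration [10].

**Proposition 2.3** Let $S$ be a nonexpansive map on a Hilbert space, with a fixed point $\omega^*$. If $\omega^{j+1}=\frac1{j+2}\omega^0+\frac{j+1}{j+2}S\omega^j$, then $\|\omega^j-S\omega^j\|\le2\|\omega^0-\omega^*\|/(j+1)$ for all $j\ge0$.

## III. ALGORITHMS AND CONVERGENCE RATES

By a translation, we take the origin as the starting point.

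**Assumption 3.1** The GLCP is monotone, $\chi^{-2}I\preceq UU^\top\preceq I$ with $1\le\chi\le\infty$, and there is a solution $x^*$ with $\|x^*\|\le R$, where $R>0$.

**Remark 3.1** By (2.2), $\|r(x)\|\le\|U(x-x^*)\|\le\|x-x^*\|$, and the iteration (1.2) satisfies

$$\|x^{j+1}-x^*\|^2\le\|x^j-x^*\|^2-\|r(x^j)\|^2.\tag{3.1}$$

One step costs five operations. Thus $k$ operations yield a point with $\|r\|\le R\sqrt{10/k}$; for $k<5$ the origin is such a point.

For finite $\chi$, our first algorithm makes $d$ cheap steps for each use of the approximate inverse $B_d$.

**Algorithm 3.1**

**Step 0.** Put $d=\lceil2\chi\rceil$, $\theta=1-1/d$, $\omega^0=(0,0,0)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ and $j=0$.

**Step 1.** Write $\omega^j=(a_0,c,z)$ and compute $B_dz$. For $t=0,\dots,d-1$, put

$$x_t=a_t+B_dz,\qquad y_t=a_t-U^\top r(x_t),\qquad a_{t+1}=\theta y_t+c/d.$$

Record the $x_t$ with the smallest residual norm, and define

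$$S\omega^j=\Big(a_d,\ \frac1d\sum_t y_t,\ z-\frac1d\sum_t r(x_t)\Big).$$

**Step 2.** Put $\omega^{j+1}=\frac{j+1}{j+2}S\omega^j$, increase $j$ by one and return to Step 1.

Step 1 defines a map $S$ on all triples and costs at most $9d$ operations. With $Q=UB_d$, we give the triples the Hilbert norm

$$\|(a,c,z)\|_*^2=\|a\|^2+\|c\|^2+d\|z\|_Q^2.$$

**Lemma 3.1** Under Assumption 3.1 with $\chi<\infty$, the map $S$ is nonexpansive in $\|\cdot\|_*$ and fixes $(x^*,x^*,0)$.

**Proof** The fixed point is checked by substitution. Run Step 1 from two triples, denote differences by $\Delta$, and put $\rho_t=\Delta r(x_t)$. Since $U\Delta x_t=U\Delta a_t+Q\Delta z$, inequality (2.2) gives

$$\begin{aligned}\|\Delta y_t\|^2+\|\Delta z-\rho_t\|_Q^2&=\|\Delta a_t\|^2+\|\Delta z\|_Q^2-2\langle\rho_t,U\Delta x_t\rangle+\|U^\top\rho_t\|^2+\|\rho_t\|_Q^2\\&\le\|\Delta a_t\|^2+\|\Delta z\|_Q^2.\end{aligned}$$

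By convexity,

$$\|\Delta a_{t+1}\|^2+\tfrac1d\|\Delta y_t\|^2\le\|\Delta y_t\|^2+\tfrac1d\|\Delta c\|^2.$$

Adding the two inequalities and summing over $t$, we obtain

$$\|\Delta a_d\|^2+\frac1d\sum_t\|\Delta y_t\|^2+\sum_t\|\Delta z-\rho_t\|_Q^2\le\|\Delta\omega\|_*^2.$$

By Jensen's inequality, the left side is at least $\|\Delta(S\omega)\|_*^2$. ∎

A small displacement of $z$ controls only the average residual. The variable $c$ serves to exclude oscillation within Step 1, as the next proof shows.

**Lemma 3.2** Under the same assumptions, Step 1 started at $\omega$ satisfies $\sum_t\|r(x_t)\|^2\le3\|\omega-S\omega\|_*^2$.

**Proof** We have $a_{t+1}=G(a_t)$, where $G(a)=\theta(a-U^\top r(a+B_dz))+c/d$. By (2.2),

$$\|G(a)-G(a')\|^2\le\theta^2\big(\|a-a'\|^2-\|r(a+B_dz)-r(a'+B_dz)\|^2\big).$$

Hence $G$ has a fixed point $\hat a$, and $\|a_d-\hat a\|\le\theta^d\|a_0-\hat a\|\le e^{-1}\|a_0-\hat a\|$. Put $\hat r=r(\hat a+B_dz)$. Telescoping and then using the triangle inequality gives

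$$\sum_t\|r(x_t)-\hat r\|^2\le\|a_0-\hat a\|^2\le(1-e^{-1})^{-2}\|a_0-a_d\|^2\le3\|a_0-a_d\|^2.$$

The mean $\bar r$ of the vectors $r(x_t)$ minimizes the sum of squared deviations. Therefore

$$\sum_t\|r(x_t)\|^2=d\|\bar r\|^2+\sum_t\|r(x_t)-\bar r\|^2\le\tfrac43d\|\bar r\|_Q^2+3\|a_0-a_d\|^2.$$

The first and third components of $\omega-S\omega$ are $a_0-a_d$ and $\bar r$, which proves the claim. ∎

**Theorem 3.1** Let Assumption 3.1 hold and let $k\ge1$. Use Algorithm 3.1 if $k\ge9\lceil2\chi\rceil$, and (1.2) otherwise. Within $k$ operations this produces a point $x$ with

$$\|r(x)\|\le160\,R\,\min\Big\{\frac1{\sqrt k},\frac{\sqrt\chi}{k}\Big\}.$$

**Proof** Suppose $k\ge9d$, so that the minimum equals $\sqrt\chi/k$. We can execute Step 1 a total of $J=\lfloor k/(9d)\rfloor\ge k/(18d)$ times. Lemma 3.1 and Proposition 2.3 give $\|\omega^{J-1}-S\omega^{J-1}\|_*^2\le8R^2/J^2$. By Lemma 3.2 and $d\le3\chi$, the last recorded point satisfies

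$$\|r(x)\|\le\frac{5R}{J\sqrt d}\le\frac{90R\sqrt d}{k}\le\frac{160R\sqrt\chi}{k}.$$

Otherwise $k<27\chi$, and Remark 3.1 gives $\|r(x)\|\le R\sqrt{10/k}\le17R\sqrt\chi/k$. ∎

We now turn to linear convergence.

**Assumption 3.2** $\|x-x^*\|\le\kappa\|r(x)\|$ whenever $\|x-x^*\|\le R$.

**Remark 3.2** Such a $\kappa$ exists whenever the solution is unique. Indeed, $r$ is continuous and piecewise affine, so $r(x^*+h)$ is positively homogeneous for small $h$, and compactness gives the bound. By (3.1), the iteration (1.2) then halves the error in $O(\kappa^2)$ operations. Remark 3.1 also gives $\|h\|\le\kappa\|Uh\|$ for all $h$. Thus $\kappa\ge1$, and for $m=n$ all singular values of $U$ lie in $[1/\kappa,1]$.

The second algorithm divides the singular values into dyadic bands. A band near $2^{-i}$ needs a polynomial of degree about $2^i$, and is updated once in every $2^i$ steps.

**Algorithm 3.2**

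**Step 0.** Put $H=\lfloor\log_2(2\kappa)\rfloor$, $\nu=1/(160\kappa)$ and $a=0$. For $0\le i\le H$, put $d_i=2^i$ and $C_i=B_{2d_i}-B_{d_i}$. Let $T$ be the least multiple of $d_H$ with $\nu T\ge1+2\ln(\kappa/\nu)$.

**Step 1.** Set $z_0=\dots=z_H=0$. For $t=0,\dots,T-1$, compute $r_t=r(a+\sum_iC_iz_i)$. Then, for each $i$ such that $d_i$ divides $t+1$, set

$$z_i:=e^{-\nu d_i}\Big(z_i-\frac1{d_i}\sum_{\tau=t+1-d_i}^{t}r_\tau\Big)$$

and recompute the stored vector $C_iz_i$.

**Step 2.** Replace $a$ by $a^+=a+\sum_iC_iz_i$ and return to Step 1.

By Proposition 2.2, the symmetric matrices $Q_i=UC_i$ satisfy

$$Q_i\succeq0,\qquad\sum_iQ_i=UB_{2d_H}\preceq I.\tag{3.2}$$

We first identify the point that Step 1 approaches. Put $\Psi=\sum_iC_i/(e^{\nu d_i}-1)$.

**Lemma 3.3** Let Assumptions 3.1 and 3.2 hold, let $m=n$, and let $\|a-x^*\|\le R$. The equation $\hat x+\Psi r(\hat x)=a$ has a unique solution, and $\|\hat x-x^*\|\le\frac14\|a-x^*\|$.

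**Proof** By Proposition 2.2(iii), the singular values of $\Psi$ are

$$\sum_{i=0}^H\frac{\sin^4(d_i\phi)}{d_i^2s^3(e^{\nu d_i}-1)},$$

where $s=\sin\phi$ runs over the singular values of $U$. Choose $i\ge0$ with $\pi/4<2^i\phi\le\pi/2$. Since $\phi\ge s\ge1/\kappa$, we have $2^i<2\kappa$, so $i\le H$. Also $e^{\nu d_i}-1\le2\nu d_i$ and $d_is\le\pi/2$. The $i$-th term alone is thus at least $1/(\pi^3\nu)\ge5\kappa$. Hence

$$\|\Psi v\|\ge5\kappa\|v\|\qquad\forall v.\tag{3.3}$$

In particular, $P=U\Psi$ is symmetric positive definite.

With $w=U\hat x$, the equation becomes $P^{-1}w+r(U^{-1}w)=P^{-1}Ua$. Its left side is continuous, and it is strongly monotone by (2.2). So there is a unique solution, depending continuously on $a$.

If $\|\hat x-x^*\|\le R$, then Assumption 3.2 and (3.3) give

$$5\|\hat x-x^*\|\le\|\Psi r(\hat x)\|=\|\hat x-a\|\le\|\hat x-x^*\|+\|a-x^*\|,$$

which is the required estimate. Consequently, on the ball $\|a-x^*\|\le R$, the continuous function $a\mapsto\|\hat x-x^*\|$ takes no value in $(R/4,R]$. It vanishes at $a=x^*$, so by connectedness it never exceeds $R/4$. The estimate therefore holds on the whole ball. ∎

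**Lemma 3.4** Under the hypotheses of Lemma 3.3, $\|a^+-\hat x\|\le\|\hat x-x^*\|$.

**Proof** Put $\hat r=r(\hat x)$ and $\hat z_i=-\hat r/(e^{\nu d_i}-1)$. Then $\hat x=a+\sum_iC_i\hat z_i$ and $\hat z_i=e^{-\nu d_i}(\hat z_i-\hat r)$. Let $\zeta_i(t)$ be the value of $z_i-\hat z_i$ after $t$ inner steps, and put $\rho_t=r_t-\hat r$.

By (2.2), $\langle\rho_t,\sum_iQ_i\zeta_i(t)\rangle\ge\|\rho_t\|^2$. Together with (3.2), this yields

$$\sum_i\|\zeta_i(t)-\rho_t\|_{Q_i}^2\le\sum_i\|\zeta_i(t)\|_{Q_i}^2.\tag{3.4}$$

For $t$ divisible by $d_i$, define

$$V_i(t)=\Big(\sum_{\tau=t}^{t+d_i-1}e^{\nu\tau}\Big)\|\zeta_i(t)\|_{Q_i}^2.$$

If $t<T$, then $\zeta_i(\tau)$ is constant for $t\le\tau<t+d_i$, and

$$\zeta_i(t+d_i)=\frac{e^{-\nu d_i}}{d_i}\sum_{\tau=t}^{t+d_i-1}(\zeta_i(\tau)-\rho_\tau).$$

Jensen's inequality gives

$$V_i(t+d_i)\le d_ie^{\nu(t+2d_i)}\|\zeta_i(t+d_i)\|_{Q_i}^2\le\sum_{\tau=t}^{t+d_i-1}e^{\nu\tau}\|\zeta_i(\tau)-\rho_\tau\|_{Q_i}^2.$$

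Multiply (3.4) by $e^{\nu t}$ and sum over $t<T$. The left side is at least $\sum_i[V_i(d_i)+\dots+V_i(T)]$, and the right side equals $\sum_i[V_i(0)+\dots+V_i(T-d_i)]$. Hence $\sum_iV_i(T)\le\sum_iV_i(0)$.

Since $\nu d_i\le1$ and $e^{\nu d_i}-1\ge\nu d_i$, we have $V_i(0)\le e\nu^{-2}\|\hat r\|_{Q_i}^2$. By the choice of $T$,

$$\sum_i\|\zeta_i(T)\|_{Q_i}^2\le e^{1-\nu T}\nu^{-2}\|\hat r\|^2\le\kappa^{-2}\|\hat r\|^2.$$

The Cauchy–Schwarz inequality and (3.2) give $\|\sum_iQ_i\zeta_i\|^2\le\sum_i\|\zeta_i\|_{Q_i}^2$. Therefore

$$\|a^+-\hat x\|\le\kappa\|U(a^+-\hat x)\|=\kappa\Big\|\sum_iQ_i\zeta_i(T)\Big\|\le\|\hat r\|\le\|\hat x-x^*\|.\qquad∎$$

**Theorem 3.2** Let Assumptions 3.1 and 3.2 hold and let $m=n$. Each pass of Algorithm 3.2 satisfies $\|a^+-x^*\|\le\frac12\|a-x^*\|$ and costs $O(\kappa\log^2(2\kappa))$ operations. Thus, for $0<\varepsilon\le R/2$, it finds a point within distance $\varepsilon$ of $x^*$ in

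$$O\big(\kappa\log^2(2\kappa)\,\log(R/\varepsilon)\big)$$

operations, with an absolute implied constant.

**Proof** Lemmas 3.3 and 3.4 give the contraction, which preserves $\|a-x^*\|\le R$. A pass evaluates $r$ exactly $T$ times. It applies each $C_i$ exactly $T/d_i$ times, at a cost of $O(d_i)$ each. The total is $O(T(H+1))$, and $T=O(\kappa\log(2\kappa))$. ∎

## IV. OPTIMALITY OF THE CONVERGENCE RATES

We need two lemmas. The first says that an algorithm can follow a chain of random orthogonal matrices only one link at a time.

Let $O_2,\dots,O_T$ be independent Haar-distributed orthogonal $\ell\times\ell$ matrices. Fix a unit vector $u_1$ and put $u_i=O_iu_{i-1}$. In one *round*, a procedure chooses a vector for each $i$ and receives its product with either $O_i$ or $O_i^\top$.

**Lemma 4.1** Suppose that a deterministic adaptive procedure makes $k$ rounds, $1\le k<\ell$, and then chooses $y$ with $\|y\|\le1$. For $k+2\le i\le T$,

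$$\mathbb E\langle y,u_i\rangle^2\le\delta_\ell:=\frac{(k^2+1)T}{\ell-k}.$$

**Proof** Answer the queries of each round one at a time, in the order $T,T-1,\dots,2$. At any moment, let $D_j$ be the span of the vectors submitted to $O_j$ and the answers returned by $O_j^\top$. Then $\dim D_j\le k$, and $\bar O_j=O_jP_{D_j}$ is known.

Given the history, the matrices are independent, and $O_j$ restricts to a Haar isometry from $D_j^\perp$ onto $(O_jD_j)^\perp$. This follows by induction. A Haar isometry, or its inverse, sends a prescribed unit vector to a uniform unit vector, and conditionally on that image it is Haar between the orthogonal complements.

It follows that

$$\bar u_i:=\bar O_i\cdots\bar O_2u_1=\mathbb E[u_i\mid\text{history}]$$

is a martingale. Here $\bar u_1=u_1$, and $\|\bar u_i\|\le\|\bar u_{i-1}\|\le1$ at all times.

An informative query to $O_j$ or $O_j^\top$ adds a term $ba^\top$ to $\bar O_j$, with unit vectors $a,b$. One of them is conditionally uniform in a subspace of dimension at least $\ell-k$. For $j<i$, the increment of $\bar u_i$ is

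$$\langle a,\bar u_{j-1}\rangle\,\bar O_i\cdots\bar O_{j+1}b.$$

If $a$ is uniform, its mean square is at most $1/(\ell-k)$. If $b$ is uniform, its mean square is at most $k/(\ell-k)$, because $\bar O_{j+1}$ has rank at most $k$.

Let $\mu_i(t)=\mathbb E\|\bar u_i\|^2$ after $t$ rounds. Once the queries with indices $T,\dots,i$ of the next round are answered, $\bar u_{i-1}$ still has its old value, and $\|\bar u_i\|\le\|\bar u_{i-1}\|$. The remaining queries have $j<i$. By orthogonality of martingale increments,

$$\mu_i(t+1)\le\mu_{i-1}(t)+Tk/(\ell-k).$$

Since $\mu_j(0)=0$ for $j\ge2$, we get $\mu_i(k)\le k^2T/(\ell-k)$ for $i\ge k+2$.

Finally,

$$u_i-\bar u_i=\sum_{j=2}^i\bar O_i\cdots\bar O_{j+1}(O_j-\bar O_j)u_{j-1}.$$

Given the final history and $O_2,\dots,O_{j-1}$, the vector $(O_j-\bar O_j)u_{j-1}$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $\ell-k$. The summands are therefore martingale differences, and $\langle y,u_i\rangle$ has conditional variance at most $T/(\ell-k)$. Adding $\mu_i(k)$ proves the lemma. ∎

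The second lemma hides a direction inside a polyhedral cone. In a Euclidean space $E$, fix a polytope $\Gamma$ with $\eta\mathbb B\subset\Gamma\subset2\eta\mathbb B$, where $0<\eta\le1/4$. Let $K_0\subset E\times\mathbb R$ be the cone generated by $\Gamma\times\{1\}$. For a unit vector $u$, put $K_u=K_0+\mathbb R_+(u,1)$. Let $y(v)$ be the $E$-component of $v-P_{K_0}(v)$.

**Lemma 4.2**

(i) The vectors $(u,1)$ and $(-u,1)$ are orthogonal, and they lie in $K_u$ and $K_u^*$ respectively.

(ii) If $\langle y(v),u\rangle\le\eta\|y(v)\|$, then $P_{K_u}(v)=P_{K_0}(v)$.

(iii) The last component of $P_{K_0}(x,0)$ is at most $2\eta\|x\|$.

**Proof** Part (i) follows from $\Gamma\subset\mathbb B$.

For (ii), write $v-P_{K_0}(v)=(y,t)$. Then $\langle y,c\rangle+t\le0$ for all $c\in\Gamma$, so $t\le-\eta\|y\|$. Hence $\langle y,u\rangle+t\le0$, and Proposition 2.1 applies to $K_u$.

For (iii), write $P_{K_0}(x,0)=(b,s)$. Then $\|b\|\le2\eta s$ and $s^2\le\|(b,s)\|^2=\langle b,x\rangle\le2\eta s\|x\|$. ∎

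**Theorem 4.1** Let $k\ge1$, $R>0$ and $6\le\chi\le\infty$. For every algorithm using at most $k$ operations, there is a square GLCP satisfying Assumption 3.1 on which, with probability at least $1/2$, the output $\xi$ satisfies

$$\|r(\xi)\|\ge\frac R{225}\min\Big\{\frac1{\sqrt k},\frac{\sqrt\chi}k\Big\}.$$

For deterministic algorithms, $K$ can be taken to be a fixed, known product of a Euclidean space and a nonnegative orthant.

**Proof** The problem consists of two chains joined by a cone. At the solution, the first chain sends a signal through the cone that cancels the source term of the second. An algorithm can neither find that signal nor solve the second chain without it.

*Construction.* Put

$$T=k+2,\qquad\alpha=\frac R{\sqrt{T+2}},\qquad\sigma=\frac3\chi\in[0,\tfrac12],\qquad\eta=\frac1{8\sqrt T}.$$

Take two independent chains $(O_i,u_i)$ and $(O_i',u_i')$ in $\mathbb R^\ell$. The unknown $\xi$ consists of $x_1,\dots,x_T\in\mathbb R^\ell$, $w\in\mathbb R^{\ell+1}$, $z_0\in\mathbb R$ and $z_1,\dots,z_T\in\mathbb R^\ell$. Let $w_0$ be the last component of $w$. Define $f$, $g$ and the product cone $K$ by the following blocks, where $2\le i\le T$.

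| Block of $f$ | Block of $g$ | Factor of $K$ |
|---|---|---|
| $x_1$ | $x_1-\alpha u_1$ | $\mathbb R^\ell$ |
| $x_i$ | $x_i-O_ix_{i-1}$ | $\mathbb R^\ell$ |
| $\frac12(w+(x_T,0))$ | $\frac12(w-(x_T,0))$ | $K_{u_T}$ |
| $\sigma z_0$ | $\sigma z_0+\frac12(\alpha-w_0)$ | $\mathbb R$ |
| $\sigma z_1$ | $z_1-\sqrt\sigma z_0u_1'$ | $\mathbb R^\ell$ |
| $\sigma z_i$ | $z_i-O_i'z_{i-1}$ | $\mathbb R^\ell$ |

The algorithm is given this problem with $f$ and $g$ divided by 3. We calculate before that scaling.

By Lemma 4.2(i), a solution is $x_i=\alpha u_i$, $w=(0,\alpha)$, $z=0$. Its norm is at most $R$. Applying $\langle a,a-b\rangle\ge\frac12(\|a\|^2-\|b\|^2)$ along both chains gives

$$\langle M\xi,N\xi\rangle\ge\tfrac12\|x_T\|^2+\tfrac14(\|w\|^2-\|x_T\|^2)+\tfrac12\sigma^2z_0^2-\tfrac12\sigma z_0w_0\ge0,\tag{4.1}$$

because the last two terms sum to at least $-w_0^2/8$. Thus the problem is monotone, and

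$$\|U\xi\|^2\ge\|M\xi\|^2+\|N\xi\|^2\ge\|x\|^2+\tfrac12\|w\|^2+\sigma^2\|z\|^2\ge\sigma^2\|\xi\|^2.$$

Also $\|U\|\le3$, since its block diagonal part has norm at most 2 and the remainder has norm at most 1. The scaled problem therefore satisfies Assumption 3.1.

*What the algorithm can learn.* Fix its random seed and run it with $K_0$ in place of $K_{u_T}$. The vectors $p,q$ are deterministic, and each operation can be answered with at most one round on each chain. Lemma 4.1 thus applies to either chain, conditionally on the other.

Let $\xi$ be the output of this run, and consider the conditions

$$\langle y(v),u_T\rangle\le\eta\|y(v)\|,\qquad|\langle z_T,u_T'\rangle|\le\eta\|z_T\|.\tag{4.2}$$

Here $v$ ranges over the vectors projected onto $K_0$ and the vector $(x_T,0)$. By Markov's inequality, all these conditions hold with probability at least $1-(k+2)\delta_\ell/\eta^2$. Choose $\ell$ so that this is at least $1/2$.

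When (4.2) holds, Lemma 4.2(ii) and induction on the operations show that the run on the true problem is identical. It also gives $P_{K_{u_T}}(x_T,0)=P_{K_0}(x_T,0)$.

*The residual.* Assume (4.2) and put $\rho=\|r(\xi)\|$. On every block whose cone is the whole space, $r$ equals $g$. The first chain therefore gives $\|x_T\|\le\alpha+\sqrt T\rho$. The last component of the residual in the cone block, with Lemma 4.2(iii), gives

$$\tfrac12w_0\le\rho+2\eta\|x_T\|\le\tfrac14\alpha+\tfrac54\rho.\tag{4.3}$$

Telescoping along the second chain gives

$$|\langle z_T,u_T'\rangle-\sqrt\sigma z_0|\le\sqrt T\rho,\qquad\|z_T\|\le\sqrt\sigma|z_0|+\sqrt T\rho.$$

By (4.2), it follows that $\sqrt\sigma|z_0|\le\frac{1+\eta}{1-\eta}\sqrt T\rho\le2\sqrt T\rho$. The scalar block now yields

$$\tfrac12\alpha\le\rho+\sigma|z_0|+\tfrac12w_0\le\tfrac14\alpha+\big(\tfrac94+2\sqrt{\sigma T}\big)\rho.$$

Since $T\le3k$ and $T+2\le5k$, the scaled residual satisfies

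$$\frac\rho3\ge\frac{R}{3\sqrt{5k}\,(9+24\sqrt{k/\chi})}\ge\frac R{225}\min\Big\{\frac1{\sqrt k},\frac{\sqrt\chi}k\Big\}.$$

By Fubini's theorem, for some fixed choice of the matrices this holds with probability at least $1/2$ over the seed.

*The orthant.* Now let the algorithm be deterministic. Take $w\in\mathbb R^{10k}$, and let $w_0$ be the sum of its components divided by $\sqrt{10k}$. Replace the cone block by

$$f=\tfrac12(w+Wx_T),\qquad g=\tfrac12(w-Wx_T),$$

with cone $\mathbb R_+^{10k}$, and run the algorithm with $W=0$.

Let $D$ be the span of the $x_T$-components of the output and of all vectors submitted to $M$ or $N$. Lemma 4.1, applied to an orthonormal basis of $D$, gives $\mathbb E\|P_Du_T\|^2\le(k+1)\delta_\ell$. For large $\ell$, we can therefore fix matrices for which $\|P_{D^\perp}u_T\|\ge0.9$ and the second condition in (4.2) holds. Choose $a\perp D$ with $\langle a,u_T\rangle=1$ and $\|a\|\le10/9$.

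Consider the points of $[-1,1]^{10k}$ that are orthogonal to the cone-block components of all vectors submitted to $M^\top$ or $N^\top$. A vertex of this polytope has at least $9k$ entries equal to $\pm1$. Rescaling it gives $b$ with $\|b\|_1=\sqrt{10k}$ and $\|b\|\le10/9$.

Set $W=ba^\top$. No answer changes, and $Wx_T=0$ at the output. Since $\|W\|^2<2$, inequality (4.1) survives with $\|Wx_T\|^2$ in the parenthesis, and the bounds on $U$ are unchanged. The point $x_i=\alpha u_i$, $w=\alpha|b|$, $z=0$ is a solution of norm at most $R$. At the output, the cone block has residual $w/2$, so $w_0/2\le\rho$. This replaces (4.3), and the rest of the estimate is the same. ∎

Finally, we show that Theorem 3.2 is nearly optimal and fails for rectangular problems.

**Theorem 4.2** Let $k\ge1$ and $\kappa\ge500\sqrt k$. For every algorithm using at most $k$ operations, there is a monotone GLCP with $m=2n+1$, $\|U\|\le1$, a solution with $\|x^*\|=1$, and

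$$\|x-x^*\|\le\kappa\|r(x)\|\qquad\forall x\in\mathbb R^n,$$

on which the output has distance greater than $1/2$ from $x^*$ with probability at least $1/2$. If $\kappa\ge3000k$, the same holds with $m=n$.

**Proof** Put $T=500(k+1)$, $\theta=1-1/T$ and $x=(x_1,\dots,x_T)\in\mathbb R^{T\ell}$. The first block has the whole space as its cone, and

$$f_i=x_i,\qquad g_1=x_1-\alpha u_1,\qquad g_i=x_i-\theta O_ix_{i-1}\quad(i\ge2).$$

Its solution is $x_i^*=\alpha\theta^{i-1}u_i$. Choose $\alpha>0$ so that $\|x^*\|=1$. Since $\theta^{T-1}\ge1/e$, we have $\alpha^2\le e^2/T$. The second block is

$$f'=T^{-1/2}(x,1),\qquad g'=T^{-1/2}(-x,1),$$

with cone $K_{x^*}$ and $\eta=1/4$. By Lemma 4.2(i), $x^*$ solves both blocks. The first contributes at least $\|h\|^2/T$ to $\langle Mh,Nh\rangle$, and the second contributes $-\|h\|^2/T$. So the problem is monotone, and clearly $\|U\|\le3$.

To prove the error bound, write the residual of the second block as $T^{-1/2}(y,t)$ and put $s=1-t$. By (2.1), $(x-y,s)\in K_{x^*}$ and $\|x\|^2=\|y\|^2+s^2$. Thus

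$$x-y=\lambda x^*+(s-\lambda)c,\qquad0\le\lambda\le s,\quad\|c\|\le\tfrac12.$$

From $s-\|y\|\le\|x-y\|\le\lambda+(s-\lambda)/2$ we get $s-\lambda\le2\|y\|$. Consequently,

$$\|x-x^*\|=\|y+(s-\lambda)(c-x^*)-tx^*\|\le4\|y\|+|t|\le5\sqrt T\|r(x)\|.$$

After dividing $f$ and $g$ by 3, the error bound constant is $15\sqrt T\le500\sqrt k$.

Fix the seed and run the algorithm with $K_0$ in place of $K_{x^*}$. The first $k+1$ blocks of $x^*$ have squared norm at most $e^2/500<1/64$. For any unit vector $y$ determined by the run,

$$\langle y,x^*\rangle\le\frac18+\sum_{i\ge k+2}|\langle y_i,u_i\rangle|.$$

By Lemma 4.1 and Markov's inequality, the right side exceeds $1/4$ with probability at most $8T\sqrt{\delta_\ell}$. Apply this to the directions of the output $x$ and of the vectors $y(v)$ arising from the projections. For large $\ell$, with probability at least $1/2$, none of these $k+1$ or fewer exceptions occurs.

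In that case Lemma 4.2(ii) shows that the true run is identical, and

$$\|x-x^*\|^2\ge\|x\|^2-\tfrac12\|x\|+1\ge\tfrac{15}{16}.$$

Fubini's theorem again gives a fixed problem.

For the square case, omit the second block. Then $\|r(x)\|\ge\|x-x^*\|/T$, so after scaling the error bound constant is $3T\le3000k$. The argument for the output is unchanged. ∎

## V. CONCLUSION

For the monotone GLCP with $\chi\ge6$, the optimal dimension-free residual after $k$ products and projections has order $R\min\{1/\sqrt k,\sqrt\chi/k\}$. When the solution is unique and the error bound constant is $\kappa$, the worst-case cost of halving the error is of order $\kappa$, up to a squared logarithm, for square problems. It is of order $\kappa^2$ for rectangular ones.

Three questions remain open. We do not know whether the logarithms in Theorem 3.2 can be removed, whether its nearly linear bound extends to problems with several solutions, or whether the randomized lower bounds hold when the cone is a known orthant.

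## REFERENCES

[1] J. Liu, L. Tang and Q. Ren, "A sub linearly convergent algorithm for generalized linear complementarity problem over a polyhedral cone," Int. J. Eng. Sci. Innov. Technol., vol. 6, no. 4, 2017.

[2] R. Andreani, A. Friedlander and S. A. Santos, "On the resolution of the generalized nonlinear complementarity problem," SIAM J. Optim., vol. 12, pp. 303–321, 2001.

[3] X. Z. Zhang, F. M. Ma and Y. J. Wang, "A Newton-type algorithm for generalized linear complementarity problem over a polyhedral cone," Appl. Math. Comput., vol. 169, pp. 388–401, 2005.

[4] H. C. Sun, Y. J. Wang and L. Q. Qi, "Global error bound for the generalized linear complementarity problem over a polyhedral cone," J. Optim. Theory Appl., vol. 142, pp. 417–429, 2009.

[5] B. S. He, "Solution and applications of a class of general linear variational inequalities," Sci. China Ser. A, vol. 39, 1996.

[6] B. S. He, "Inexact implicit methods for monotone general variational inequalities," Math. Program., vol. 86, pp. 199–217, 1999.

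[7] M. V. Solodov and P. Tseng, "Modified projection-type methods for monotone variational inequalities," SIAM J. Control Optim., vol. 34, pp. 1814–1830, 1996.

[8] C. Chen, D. Yu and D. Han, "An inexact Douglas-Rachford splitting method for solving absolute value equations," arXiv:2103.09398, 2021.

[9] B. Halpern, "Fixed points of nonexpanding maps," Bull. Amer. Math. Soc., vol. 73, pp. 957–961, 1967.

[10] F. Lieder, "On the convergence rate of the Halpern-iteration," Optim. Lett., vol. 15, pp. 405–418, 2021.

[11] J. Diakonikolas, "Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities," Conference on Learning Theory, 2020.

[12] A. S. Nemirovsky, "Information-based complexity of linear operator equations," J. Complexity, vol. 8, pp. 153–175, 1992.

[13] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of Ax = b," arXiv:2602.04842, 2026.

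[14] G. Lan, "Gradient sliding for composite optimization," Math. Program., vol. 159, pp. 201–235, 2016.

[15] A. Belovs, S. Jeffery and D. Yolcu, "Taming quantum time complexity," Quantum, vol. 8, 2024.

[16] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," Advances in Neural Information Processing Systems, vol. 29, 2016.
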